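\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A short proof of the existence trichotomy\\ in reference-ratio categorical regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For reference-ratio models with regularly varying odds, Sablica, Hornik and Rusch showed that the data fall into three regimes. Quasi-one-vs-all separation excludes a finite maximum likelihood estimator, anti-escape guarantees one, and between them lies a plateau regime whose boundary supremum is determined by affine rays. We give a short, self-contained proof. The likelihood is a continuous function on a compact cube of pairwise odds ratios, and going to infinity in a given direction overwrites some of these ratios by constants. The three regimes and the boundary supremum can all be read from this one operation. The proof needs no fixed reference category, no error estimates and nothing about regular variation beyond its definition. Two short complements show that the decisive regimes do not depend on the tails of the link, and that the characterization of multinomial logit by global concavity holds without smoothness.
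\end{abstract}

\noindent\textbf{Keywords:} Categorical regression; Compactness; Maximum likelihood; Regular variation; Separation.

\section{Introduction}

The likelihood of a categorical regression model is bounded, but it need not attain its supremum. For binomial and multinomial logistic models, attainment is decided by whether the data are separated \citep{silvapulle,albert}. \citet{shr-geometry} extend this criterion to a broad class of models whose latent thresholds are linear in the parameter.

The reference-ratio models of \citet{ptg} generally lie outside that class. They carry any binary link over to nominal responses, including the Student $t$ links whose robustness was studied by \citet{peyhardi}. For heavy-tailed links of this kind, the main theorem of \citet[Thm~1]{shr} replaces the classical dichotomy by a trichotomy. Its proof, the only one we know, treats rays and general divergent sequences separately. Rays are handled by two lemmas, one for distinct slopes and one for ties, both drawn from the uniform convergence theorem for slowly varying functions \citep[Thm~1.2.1]{bgt}. Sequences are handled in their Proposition~4, which derives the asymptotics again for whole response probabilities. That step splits the observations by their largest slope, subdivides both cases, and uses an error bound that relies on the fixed reference category. Each regime then has its own argument.

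We show that one limit calculation is enough. In a given direction, each pairwise odds ratio is either exactly constant, or has a limit determined by the direction alone, whatever path is taken. The constant ratios need no control, because the likelihood is continuous even where ratios are zero or infinite. This removes the second asymptotic analysis and reduces the three regimes to a single formula, equation~\eqref{eq:ray}. We keep two ideas of \citet{shr}: writing the probabilities through odds ratios, and comparing a point of a divergent sequence with the ray that starts there. Limiting directions of unbounded sequences are a standard tool \citep[Ch.~3]{rw}.

Let $F$ be a continuous, strictly increasing distribution function on $\R$, shifted so that $F(0)=1/2$. Its centered odds transform $\tau=F/(1-F)$ is an increasing homeomorphism from $\R$ onto $(0,\infty)$ with $\tau(0)=1$. Given responses $y_1,\ldots,y_n\in\{1,\ldots,J\}$, $J\ge2$, and category scores $z_{ik}\in\R^p$, the likelihood is
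\[
L(\beta)=\prod_{i=1}^n\frac{\tau(z_{iy_i}^\T\beta)}{\sum_{k=1}^J\tau(z_{ik}^\T\beta)}.
\]
The scores are arbitrary. The fixed-reference model is the special case $z_{iJ}=0$. Since $L$ sees only the component of $\beta$ in the estimable span $\calX=\mathrm{span}\{z_{ik}\}$, all parameters are taken in $\calX$. A \emph{direction} is a vector $v\in\calX\setminus\{0\}$. We assume that $\calX\ne\{0\}$, as otherwise there are no directions and every parameter is a maximizer. The ray limits and the boundary supremum are
\[
L_\infty(\beta,v)=\lim_{t\to\infty}L(\beta+tv),
\qquad
L_\partial=\limsup_{\|\beta\|\to\infty}L(\beta).
\]
If $L(0)>L_\partial$, then $\{\beta:L(\beta)\ge L(0)\}$ is compact, so a finite maximum likelihood estimator (MLE) exists.

A \emph{pair} is an index $(i,k)$ with $k\ne y_i$. With one coordinate for each pair, we have $L(\beta)=G\{R(\beta)\}$, where
\[
R_{ik}(\beta)=\frac{\tau(z_{ik}^\T\beta)}{\tau(z_{iy_i}^\T\beta)},
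\qquad
G(u)=\prod_{i=1}^n\Bigl(1+\sum_{k\ne y_i}u_{ik}\Bigr)^{-1}.
\]
The function $G$ is continuous on the compact cube $Q=[0,\infty]^{n(J-1)}$. It equals $1$ only at the origin and vanishes exactly when some coordinate is infinite. Where it is positive, it is strictly decreasing in each coordinate.

Section~\ref{sec:regular} contains the whole proof of the trichotomy. Sections~\ref{sec:tails} and~\ref{sec:unique} give the two complements.

\section{Regular variation}\label{sec:regular}

\begin{definition}[Regularly varying model]
Put $\tilde\tau(s)=1/\tau(-s)$. The model is regularly varying, with indices $\rho_r,\rho_l\in(0,\infty)$, if $\tau(tx)/\tau(t)\to x^{\rho_r}$ and $\tilde\tau(tx)/\tilde\tau(t)\to x^{\rho_l}$ as $t\to\infty$, for every $x>0$.
\end{definition}

The only limit calculation is the next lemma. It uses the classical bracketing argument for monotone functions \citep[Ch.~0]{resnick}, which also occurs in one case of the proof of Proposition~4 of \citet{shr}.

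\begin{lemma}[Directional limit of a ratio]\label{lem:ratio}
In a regularly varying model, let $t_m\to\infty$ and $(a_m,b_m)\to(a,b)\ne(0,0)$. Then
\[
\frac{\tau(t_mb_m)}{\tau(t_ma_m)}\longrightarrow r(a,b)=
\begin{cases}
0, & b\le0\le a,\\
\infty, & a\le0\le b,\\
(b/a)^{\rho_r}, & a,b>0,\\
(a/b)^{\rho_l}, & a,b<0.
\end{cases}
\]
\end{lemma}

\begin{proof}
Write $x_+=\max(x,0)$. The functions $f_m(x)=\tau(t_mx)/\tau(t_m)$ are positive and increasing and tend to $x^{\rho_r}$ for $x>0$, so they tend to $x_+^{\rho_r}$ for all real $x$. For each $\varepsilon>0$, eventually $f_m(a-\varepsilon)\le f_m(a_m)\le f_m(a+\varepsilon)$. Hence $f_m(a_m)\to a_+^{\rho_r}$, and likewise $f_m(b_m)\to b_+^{\rho_r}$. If $a$ or $b$ is positive, divide these limits. Otherwise apply the same argument to $\tilde\tau$, writing the ratio as $\tilde\tau(-t_ma_m)/\tilde\tau(-t_mb_m)$.
\end{proof}

\subsection{Escape geometry}\label{sec:geometry}

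The slopes of a direction $v$ are $a_{ik}=z_{ik}^\T v$. The following conditions are those of \citet[Defs~6, 8 and~9]{shr}.

\begin{definition}[S1, escape and anti-escape]
A direction is an S1 direction if $a_{ik}\le0\le a_{iy_i}$ for every pair. It is an escape direction if every observation $i$ satisfies
\[
a_{iy_i}>0,\qquad\text{or}\qquad\max_k a_{ik}<0,\qquad\text{or}\qquad\max_k a_{ik}=0=a_{iy_i}.
\]
Quasi-one-vs-all separation means that an S1 direction exists. The escape condition means that an escape direction exists, and anti-escape means that none does.
\end{definition}

Call a pair \emph{moving} in direction $v$ if $(a_{iy_i},a_{ik})\ne(0,0)$, and then put $r_{ik}=r(a_{iy_i},a_{ik})$. Some pair is moving, because $v$ is not orthogonal to all the scores.

Escape says that no moving pair has $a_{iy_i}\le0\le a_{ik}$. Indeed, this requirement turns into the three displayed alternatives when $a_{iy_i}$ is positive, negative or zero, respectively. The first two lines of the formula for $r$ therefore give
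\begin{equation}\label{eq:dictionary}
\begin{aligned}
v\text{ is an S1 direction}&\iff r_{ik}=0\text{ for every moving pair},\\
v\text{ is an escape direction}&\iff r_{ik}<\infty\text{ for every moving pair}.
\end{aligned}
\end{equation}

\subsection{Existence of the maximum likelihood estimator}

The statement below contains Theorem~1 of \citet{shr} together with their Proposition~4, to which that theorem refers.

\begin{theorem}[Trichotomy and boundary supremum]\label{thm:main}
In a regularly varying model, all ray limits exist. Every subsequential limit of $L(\beta_m)$ with $\|\beta_m\|\to\infty$ lies in the closure of the set of ray limits, and
\begin{equation}\label{eq:boundary}
L_\partial=\max_{v\in\calX,\ \|v\|=1}\ \sup_{\beta\in\calX}L_\infty(\beta,v).
\end{equation}
The three regimes are as follows.
\begin{enumerate}
\item[(a)] Under quasi-one-vs-all separation, there is no finite MLE.
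\item[(b)] Under the escape condition without quasi-one-vs-all separation, $0<L_\infty(\beta,v)<1$ for every escape direction $v$ and every $\beta$. For each regularly varying link, this regime contains fixed-reference data with $L<L_\partial$ everywhere, and fixed-reference data for which $L$ attains a maximum above $L_\partial$.
\item[(c)] Under anti-escape, all ray limits are zero and there is a finite MLE.
\end{enumerate}
\end{theorem}

\begin{proof}
For a direction $v$, let $P_v:Q\to Q$ be the continuous map that overwrites the coordinate of each moving pair by $r_{ik}$ and keeps the other coordinates. Along the ray $\beta+tv=t(v+\beta/t)$, the ratios of the moving pairs tend to $r_{ik}$ by Lemma~\ref{lem:ratio}, and the other ratios are constant. Hence
\begin{equation}\label{eq:ray}
L_\infty(\beta,v)=G\{P_vR(\beta)\}.
\end{equation}

Now let $\|\beta_m\|\to\infty$. By compactness, along a subsequence $\beta_m/\|\beta_m\|\to v$ and $R(\beta_m)\to u\in Q$. Lemma~\ref{lem:ratio}, with $t_m=\|\beta_m\|$, says that $P_vu=u$. By continuity, $L(\beta_m)$ and $L_\infty(\beta_m,v)$ both tend to $G(u)$, which proves the closure statement. Starting from a sequence with $L(\beta_m)\to L_\partial$, we obtain a unit vector $v$ with $\sup_\beta L_\infty(\beta,v)\ge L_\partial$. No ray limit exceeds $L_\partial$, so \eqref{eq:boundary} follows.

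The regimes are read from \eqref{eq:dictionary} and \eqref{eq:ray}.
\begin{enumerate}
\item[(a)] For an S1 direction, $P_v$ replaces at least one positive ratio by zero and keeps the rest. Thus $L_\infty(\beta,v)>L(\beta)$ for every $\beta$, and no $\beta$ is a maximizer.

\item[(b)] For an escape direction that is not an S1 direction, the coordinates of $P_vR(\beta)$ are finite and not all zero. Thus $0<L_\infty(\beta,v)<1$.

For the two outcomes, take $n=p=1$, $J=3$, $y_1=1$ and scores $(1,c,0)$ with $c>0$. Then $v=1$ is an escape direction, there is no S1 direction, and
\[
L(\beta)=\frac{\tau(\beta)}{1+\tau(\beta)+\tau(c\beta)},
\qquad
L_\partial=\frac1{1+c^{\rho_r}}.
\]
If $c=1$, then $L<1/2=L_\partial$ everywhere. If $c^{\rho_r}>2$, then $L(0)=1/3>L_\partial$, so the maximum is attained.

\item[(c)] For every direction, $P_vR(\beta)$ has an infinite coordinate. Thus all ray limits are zero, and \eqref{eq:boundary} gives $L_\partial=0<L(0)$, so the maximum is attained.\qedhere
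\end{enumerate}
\end{proof}

Taking logarithms, with $\log0=-\infty$, gives \eqref{eq:boundary} for the log-likelihood. The one-observation design in (b) is adapted from \citet[Prop.~5]{shr}, who fix the scores and vary a particular link. Varying one score instead covers every regularly varying link without further calculation.

\section{Arbitrary tails}\label{sec:tails}

The pairwise reading of escape also shows that the existence conclusions in (a) and (c) do not depend on the tails. The proof splits a divergent sequence into a bounded and an unbounded part, an elementary instance of the decompositions studied by \citet{dst}.

\begin{proposition}[Decisive regimes for every link]\label{prop:tails}
Let $\tau$ be any centered odds transform. Under quasi-one-vs-all separation there is no finite MLE. Under anti-escape, $L_\partial=0$ and there is a finite MLE.
\end{proposition}

\begin{proof}
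Adding an S1 direction $v$ to $\beta$ strictly lowers the ratios of the moving pairs and keeps the others, so $L(\beta+v)>L(\beta)$.

Assume anti-escape. Choose $\|\beta_m\|\to\infty$ such that $L(\beta_m)\to L_\partial$ and each $z_{ik}^\T\beta_m$ has a limit $g_{ik}\in[-\infty,\infty]$. Let $w_m$ be the orthogonal projection of $\beta_m$ onto the span of the scores with finite $g_{ik}$. Its inner products with these scores converge, so $w_m$ is bounded. For a sufficiently large $m$, the vector $v=\beta_m-w_m$ is therefore a direction whose slope $a_{ik}$ is negative, zero or positive according as $g_{ik}$ is $-\infty$, finite or $+\infty$.

Since $v$ is not an escape direction, some moving pair has $a_{iy_i}\le0\le a_{ik}$. Along the sequence, the denominator of $R_{ik}$ is then bounded and its numerator is bounded away from zero. As the pair is moving, the denominator tends to zero or the numerator to infinity. Hence $R_{ik}(\beta_m)\to\infty$ and $L_\partial=0<L(0)$.
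\end{proof}

\section{Uniqueness}\label{sec:unique}

The second theorem of \citet{shr} singles out multinomial logit by global concavity. It assumes $\tau\in C^2$ and is proved by taking two limits in the Hessian. Taking the same limits in the log-likelihood itself makes derivatives unnecessary.

\begin{theorem}[Concavity without smoothness]
Fix $J\ge2$, and let $\tau=e^\lambda$, where $\lambda:\R\to\R$ is any function with $\lambda(s)\to\pm\infty$ as $s\to\pm\infty$. With unrestricted scores, $\ell=\log L$ is concave for all designs and responses if and only if $\lambda(s)=as+b$ with $a>0$. In that case the response probabilities form the multinomial exponential family with canonical parameters $\eta_{ik}=az_{ik}^\T\beta$.
\end{theorem}

\begin{proof}
If $\lambda(s)=as+b$, then $\ell=\sum_i(\eta_{iy_i}-\log\sum_ke^{\eta_{ik}})$. This is the canonical form, and it is concave because log-sum-exp is convex.

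Conversely, take one observation with score $(1,0)^\T$ for the observed category and $(0,1)^\T$ for all others. Then $\ell(s,x)=\lambda(s)-\log\{\tau(s)+(J-1)\tau(x)\}$ is concave, and
\[
\lim_{x\to\infty}\{\ell(s,x)+\lambda(x)\}=\lambda(s)-\log(J-1),
\qquad
\lim_{s\to-\infty}\{\ell(s,x)-\lambda(s)\}=-\lambda(x)-\log(J-1).
\]
The first is a pointwise limit of concave functions of $s$, and the second of concave functions of $x$. Thus $\lambda$ is both concave and convex, hence affine, and its limits force a positive slope.
\end{proof}

\section{Discussion}

The trichotomy reflects the three kinds of value that a limiting odds ratio can take: zero, positive and finite, or infinite. An S1 direction produces only zeros and improves every starting point. A direction that is not an escape direction produces an infinite ratio and sends the likelihood to zero. Every other direction leads to a plateau.

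The proof also locates the role of regular variation. By Proposition~\ref{prop:tails}, existence in the decisive regimes does not require it. It makes the limit of each moving ratio a function of the direction alone, positive and finite when both predictors diverge in the same tail. Logit lacks both properties. Its ratio in Lemma~\ref{lem:ratio} is $\exp\{t_m(b_m-a_m)\}$, which degenerates when $a\ne b$ and depends on the path when $a=b$. Within the plateau regime, deciding existence for a given data set still requires comparing \eqref{eq:boundary} with the likelihood at finite points.

\end{document}
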